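\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Toeplitz-plus-Hankel basis of certain matrix algebras:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\alpha\in\mathbb C$, let $A_\alpha$ be the semi-infinite matrix with $\alpha$ in position $(1,1)$, ones on the two diagonals next to the main one, and zeros elsewhere. Bini and Meini proved that $A_\alpha^n$ is a combination, with binomial coefficients, of explicit Toeplitz-plus-Hankel matrices $P_0,\ldots,P_n$. We give a short, self-contained proof of their theorem, valid for every $\alpha$ and every $n\ge1$. One telescoping sum shows that $P_n$, for $n\ge1$, is the matrix of multiplication by $z^n+z^{-n}$ on a fixed sequence of Laurent polynomials. The theorem is then the binomial expansion of $(z+z^{-1})^n$. The basis property and the product rule for polynomial symbols follow at once.
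\end{abstract}

\section{Introduction}

This paper concerns the powers of the semi-infinite tridiagonal matrix
\[
A_\alpha=\begin{bmatrix}
\alpha&1\\
1&0&1\\
 &\ddots&\ddots&\ddots
\end{bmatrix},\qquad \alpha\in\mathbb C.
\]
Bini and Meini \cite{BM} found a basis $P_0,P_1,\ldots$ of the algebra spanned by these powers, where each $P_n$ is the sum of a banded Toeplitz matrix and an explicit Hankel matrix $H_n$. They used it to accelerate the quasi-Toeplitz arithmetic of \cite{BMR} for symmetric symbols.

More precisely, their main theorem \cite[Theorem~2]{BM} expresses the first column of the compact part $K_n$ of $A_\alpha^n$ as a binomial combination of the first columns of $H_1,\ldots,H_n$. The proof in \cite{BM} has three stages. An induction based on the product formula for Toeplitz matrices shows that $K_n$ is Hankel and yields a recurrence for its first column. A second recurrence is verified for the first column of $H_n$. The two are matched by another induction, with separate computations for even and odd $n$.

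Here we replace all three stages by one identity. We write down a row vector $u=[u_1,u_2,\ldots]$ of linearly independent Laurent polynomials such that
\[
uP_n=(z^n+z^{-n})\,u,\qquad n\ge1.
\]
This is checked directly on the columns of $P_n$, by a telescoping sum. Since $P_1=A_\alpha$, the binomial expansion of $(z+z^{-1})^n$ becomes the required expansion of $A_\alpha^n$. No product of two matrices is evaluated, and the Hankel structure of $K_n$ comes out as part of the conclusion.

The ingredients are classical. The $u_j$ are, up to a common factor and a change of variable, co-recursive Chebyshev polynomials in the sense of Chihara \cite{Ch}, and it is standard that a Jacobi matrix represents multiplication by the variable on its polynomials. The use of $u_j$ with $j\le0$ is a discrete method of images; see \cite{BF} for the continuous counterpart. The closest work is that of Krej\v ci\v r\'ik, Laptev and \v Stampach \cite[Theorem~1 and equation~(5)]{KLS}, where the same $u$ appears as a formal eigenvector of $A_\alpha$ and serves to write the resolvent in Toeplitz-plus-Hankel form. Our contribution is to observe that the nonzero columns of $H_n$ are the coordinate vectors of $u_0,u_{-1},\ldots,u_{1-n}$, and that this alone proves the theorem.

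Two other routes deserve mention. One can expand the resolvent of \cite{KLS} in a power series, but this requires the resolvent formula, the Chebyshev generating function and an extraction of coefficients. One can also prove the recurrence $A_\alpha P_n=P_{n+1}+P_{n-1}$, $n\ge2$, and argue by induction. This requires multiplying out the Toeplitz and Hankel parts, cancelling their boundary terms, and treating $n=1$ separately. None of these steps is needed below.

For $\alpha\in\{-1,0,1\}$, the product rule was proved by Basor and Ehrhardt \cite[Proposition~3.1]{BE}, and the finite algebras are studied in \cite{BC,BD}. General corrections of the first row are considered in \cite[Section~5]{BE}, without an explicit formula for the entries. Strang and MacNamara \cite{SM} use eigenvectors to explain the Toeplitz-plus-Hankel structure of functions of finite difference matrices.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:main} contains the whole proof. Sections~\ref{sec:series} and~\ref{sec:finite}, which are not needed for it, derive consequences for Laurent series and for finite matrices. Section~\ref{sec:concl} gives some closing remarks.

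\section{Preliminaries}\label{sec:prel}

We keep the notation of \cite{BM}. Let $e_1,e_2,\ldots$ be the columns of the semi-infinite identity matrix $I$. For $a(z)=\sum_i a_iz^i$, let $T(a)=(a_{j-i})_{i,j\ge1}$. Fix $\alpha\in\mathbb C$, put $\theta=\alpha^2-1$, and for $n\ge1$ define
\[
h_n=\alpha e_n+\theta\sum_{i=1}^{n-1}\alpha^{n-1-i}e_i
=(\theta\alpha^{n-2},\ldots,\theta\alpha,\theta,\alpha,0,\ldots)^T,
\]
where $\alpha^0=1$ also for $\alpha=0$. Let $H_n=((h_n)_{i+j-1})_{i,j\ge1}$ be the Hankel matrix with first column $h_n$, and set
\[
P_0=I,\qquad P_n=T(z^n+z^{-n})+H_n,\quad n\ge1.
\]
In particular $P_1=A_\alpha$. For $j\le n$, deleting the first $j-1$ entries of $h_n$ leaves $h_{n+1-j}$. Hence, read by columns, the definition of $P_n$ for $n\ge1$ is
\begin{equation}\label{eq:col}
P_ne_j=e_{j+n}+\begin{cases}
e_{j-n}&\text{if } j>n,\\
h_{n+1-j}&\text{if } j\le n.
\end{cases}
\end{equation}

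With a symmetric Laurent polynomial $a(z)=a_0+\sum_{i\ge1}a_i(z^i+z^{-i})$ we associate the matrix
\begin{equation}\label{eq:Pa}
P_\alpha(a)=\sum_{i\ge0}a_iP_i=T(a)+\sum_{i\ge1}a_iH_i.
\end{equation}
For $g(z)=z+z^{-1}$, the binomial theorem reads
\begin{equation}\label{eq:binom}
g^n=\sum_{i=0}^{\lfloor (n-1)/2\rfloor}\binom ni\,(z^{n-2i}+z^{-(n-2i)})+\varphi_n,
\end{equation}
where the constant term $\varphi_n$ is $\binom n{n/2}$ for even $n$ and $0$ for odd $n$. The compact part of $A_\alpha^n$ is $K_n=A_\alpha^n-T(g^n)$, and its first column is denoted by $k_n$.

All these matrices have finitely many nonzero entries in each column. Thus every sum in the next section is finite, and the products are associative.

\section{The structure of the algebra}\label{sec:main}

Define the Laurent polynomials
\[
s_j=z^j-z^{-j},\qquad u_j=s_j-\alpha s_{j-1},\qquad j\in\mathbb Z,
\]
and the row vector $u=[u_1,u_2,\ldots]$. For $j\ge1$ the highest term of $u_j$ is $z^j$, so the entries of $u$ are linearly independent. Hence $u$ can be cancelled: if $X$ and $Y$ are complex matrices with finitely supported columns and $uX=uY$, then $X=Y$.

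The following lemma contains the only computation that we need.

\begin{lemma}\label{lem:mult}
For every symmetric Laurent polynomial $a$ we have $uP_\alpha(a)=a\,u$.
\end{lemma}

\begin{proof}
By linearity, it suffices to show that $uP_n=(z^n+z^{-n})u$ for $n\ge1$. Let $k\ge1$. Since $s_0=0$, the sum $\sum_{i=1}^{k-1}\alpha^{k-1-i}(s_i-\alpha s_{i-1})$ telescopes to $s_{k-1}$. Using $s_{-j}=-s_j$, we get
\begin{equation}\label{eq:reflect}
uh_k=\alpha(s_k-\alpha s_{k-1})+(\alpha^2-1)s_{k-1}=\alpha s_k-s_{k-1}=u_{1-k}.
\end{equation}
Therefore both cases of \eqref{eq:col} give
\[
uP_ne_j=u_{j+n}+u_{j-n}=(z^n+z^{-n})\,u_j,
\]
where the last equality holds because $s_{i+n}+s_{i-n}=(z^n+z^{-n})s_i$ for all $i\in\mathbb Z$.
\end{proof}

We can now prove the main theorem of \cite{BM}, together with its matrix form.

\begin{theorem}[{\cite[Theorem~2 and Corollary~1]{BM}}]\label{thm:main}
For every $\alpha\in\mathbb C$ and $n\ge1$,
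\begin{equation}\label{eq:power}
A_\alpha^n=\sum_{i=0}^{\lfloor (n-1)/2\rfloor}\binom niP_{n-2i}+\varphi_nI.
\end{equation}
Moreover, $K_n$ is a Hankel matrix, and
\begin{equation}\label{eq:K}
K_n=\sum_{i=0}^{\lfloor (n-1)/2\rfloor}\binom niH_{n-2i},\qquad
k_n=\sum_{i=0}^{\lfloor (n-1)/2\rfloor}\binom nih_{n-2i}.
\end{equation}
\end{theorem}

\begin{proof}
Since $A_\alpha=P_\alpha(g)$, Lemma~\ref{lem:mult} gives $uA_\alpha^n=g^nu=uP_\alpha(g^n)$. Cancelling $u$ yields $A_\alpha^n=P_\alpha(g^n)$, which is \eqref{eq:power} by \eqref{eq:binom}. To obtain \eqref{eq:K}, subtract $T(g^n)$ using \eqref{eq:Pa}, and then take the first column.
\end{proof}

The basis property \cite[Corollary~2]{BM} and the product rule follow in the same way.

\begin{corollary}\label{cor:basis}
For every $\alpha\in\mathbb C$ and $n\ge0$, the matrices $P_0,\ldots,P_n$ are a basis of the span of $I,A_\alpha,\ldots,A_\alpha^n$, over the real or the complex numbers. Moreover, $P_\alpha(a)P_\alpha(b)=P_\alpha(ab)$ for all symmetric Laurent polynomials $a$ and $b$.
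\end{corollary}

\begin{proof}
The relations \eqref{eq:power}, together with $I=P_0$, form a unit triangular system with integer coefficients, so the two families have the same span. If $P_\alpha(a)=0$, then $au=0$ and thus $a=0$; hence the $P_i$ are independent. Finally, cancel $u$ in $uP_\alpha(a)P_\alpha(b)=ab\,u=uP_\alpha(ab)$.
\end{proof}

\section{Convergence issues}\label{sec:series}

The product rule passes to Laurent series by continuity. For $n\ge0$ set
\[
w_n=\begin{cases}
1&\text{if } |\alpha|<1 \text{ or } \alpha=\pm1,\\
1+n&\text{if } |\alpha|=1 \text{ and } \alpha\ne\pm1,\\
|\alpha|^n&\text{if } |\alpha|>1,
\end{cases}
\]
and let $\|a\|_w=\sum_{i\in\mathbb Z}w_{|i|}|a_i|$. Since $w_{|i+j|}\le w_{|i|}w_{|j|}$, we have $\|ab\|_w\le\|a\|_w\|b\|_w$.

\begin{corollary}\label{cor:series}
Let $a$ and $b$ be symmetric Laurent series with $\|a\|_w,\|b\|_w<\infty$. Then the series $P_\alpha(a)=\sum_{i\ge0}a_iP_i$ converges in the operator norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and $P_\alpha(a)P_\alpha(b)=P_\alpha(ab)$.
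\end{corollary}

\begin{proof}
Since $P_n$ is symmetric, the inequality $\|X\|_2^2\le\|X\|_1\|X\|_\infty$ gives, for $n\ge1$,
\[
\|P_n\|_2\le\|P_n\|_\infty\le2+|\alpha|+|\theta|\sum_{i=0}^{n-2}|\alpha|^i\le Cw_n,
\]
with $C\ge1$ depending only on $\alpha$. Thus the series converges and $\|P_\alpha(a)\|\le C\|a\|_w$ in both norms. Apply Corollary~\ref{cor:basis} to the truncations of $a$ and $b$, which converge to $a$ and $b$ in $\|\cdot\|_w$, and pass to the limit.
\end{proof}

This gives the boundedness and the product rule in \cite[Theorem~3]{BM}, except when $|\alpha|=1$ and $\alpha\ne\pm1$. For these values, the assumption $\sum|a_i|<\infty$ made there is not sufficient. Indeed, take $a_0=0$ and $a_{\pm n}=\alpha^{-n}n^{-2}$ for $n\ge1$. The $j$th entry in the first row of $\sum a_iP_i$ is then
\[
a_{j-1}+\alpha a_j+\theta\alpha^{-j-1}\sum_{n>j}n^{-2}.
\]
Its modulus is asymptotic to $|\theta|/j$, so the infinity norm is infinite. We make no claim about the completeness of the algebra in either operator norm.

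\section{The finite case}\label{sec:finite}

Let $m\ge2$. Denote by $[X]_m$ the submatrix of $X$ with row and column indices $1,\ldots,m$, and by $J$ the $m\times m$ reversal matrix. Let $A_{\alpha,\beta}$ be $[A_\alpha]_m$ with its last diagonal entry replaced by $\beta$. Writing $H_{n,\alpha}$ for $H_n$, set
\[
P_n^{(\alpha,\beta)}=[T(z^n+z^{-n})]_m+[H_{n,\alpha}]_m+J[H_{n,\beta}]_mJ,\qquad n\ge1.
\]
The next formula is stated in \cite[Section~5.1]{BM} for $n<m$. It follows from Theorem~\ref{thm:main} because the two corners do not interact in low powers.

\begin{corollary}
For $\alpha,\beta\in\mathbb C$, $m\ge2$ and $1\le n\le m$,
\[
A_{\alpha,\beta}^n=\sum_{i=0}^{\lfloor (n-1)/2\rfloor}\binom niP_{n-2i}^{(\alpha,\beta)}+\varphi_nI.
\]
\end{corollary}

\begin{proof}
We use matrices indexed by $\mathbb Z$. Put $E_i=e_ie_{i+1}^T+e_{i+1}e_i^T$ and $B=\sum_{i=1}^{m-1}E_i$. Let $L$ be either $\alpha e_1e_1^T$ or $\sum_{i\le0}E_i$, and let $R$ be either $\beta e_me_m^T$ or $\sum_{i\ge m}E_i$. The nonzero entries of $L$ have both indices at most $1$, those of $R$ have both indices at least $m$, and $B$ is tridiagonal. Hence $LB^kR=RB^kL=0$ for $0\le k\le m-2$. Since $n\le m$, every term in the expansion of $(B+L+R)^n$ that contains both $L$ and $R$ vanishes, and so
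\[
(B+L+R)^n=(B+L)^n+(B+R)^n-B^n.
\]
No term on the right depends on both $L$ and $R$. The alternating sum over the four choices of $(L,R)$ is therefore zero. On the indices $1,\ldots,m$ this says that
\[
A_{\alpha,\beta}^n-[A_\alpha^n]_m-J[A_\beta^n]_mJ+[T(g^n)]_m=0.
\]
Now substitute \eqref{eq:power} and \eqref{eq:binom}, and use $JXJ=X$ for symmetric Toeplitz $X$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The structure theorem of Bini and Meini has been reduced, for every complex $\alpha$, to the identity \eqref{eq:reflect}. The argument also explains the form of their basis. Multiplication by $z^n+z^{-n}$ moves the index of $u_j$ by $\pm n$. The indices that remain positive produce the Toeplitz part of $P_n$. The others, rewritten by means of \eqref{eq:reflect}, produce the Hankel part.

\end{document}
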